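# Epistemic Logic Programs: an exact top-down splitting theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic Logic Programs (ELPs) add a knowledge operator to Answer Set Programming (ASP), and their meaning is given by world views. Costantini and Formisano proposed to compute the world views of a split program top-down, and stated that their method yields exactly the world views of the K15 semantics. We show that both inclusions fail, and that the method is unsound for every extension of ASP whose world views are S5 models. We then prove, for finite ground programs, a top-down splitting theorem that: (i) is exact under G91, G11 and K15 for every splitting in the sense of Lifschitz and Turner; (ii) for K15 and epistemic splittings, reduces the top to a *profile*, which two tops share if and only if they give the same world views with every bottom; (iii) identifies the tops for which bottom-up epistemic splitting is correct under K15 with every bottom; (iv) lets us count the K15 world views of an epistemically stratified program $\Pi$, given with $n$ layers and interfaces of size at most $k$, using $n4^k$ ASP calls and further time $2^{2^{k-1}+O(k)}|\Pi|^{O(1)}$. Lowering this exponent by a constant factor would give an exponential improvement over exhaustive search for the satisfiability of arbitrary propositional formulas.

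## 1 Introduction

Epistemic Logic Programs (Gelfond 1991) allow the body of a rule to ask, through a literal $\mathbf K\ell$, whether $\ell$ holds in all the answer sets under consideration. Such a question influences the answer sets it is about. A program may therefore have several coherent collections of answer sets, called *world views*. The best known definitions include G91 (Gelfond 1991), G11 (Gelfond 2011), K15 (Kahl et al. 2015) and S16 (Shen and Eiter 2016); see Fandinno et al. (2022) for a survey.

Several authors have sought an epistemic counterpart of the Splitting Theorem of Lifschitz and Turner (1994), by which an ASP program is solved in two parts, a "bottom" and a "top". Watson (2000) obtained one for G91 under a *safety* condition, which says roughly that the top never rejects an answer set of the bottom. Cabalar et al. (2021) considered *epistemic* splittings, where the top consults the bottom only through $\mathbf K$. They proved that bottom-up evaluation is then correct for G91, and incorrect for G11, K15 and S16. Fandinno (2019) proved it correct for Founded Autoepistemic Equilibrium Logic.

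Costantini and Formisano (2024) reversed the direction. In their approach the top, which typically encodes a problem, is analyzed once, and the outcome is imposed on the bottom, which encodes an instance. Their main theorem states that this procedure characterizes the K15 world views for epistemic splittings. They ask which other semantics it applies to, and raise the question of its efficiency.

In this paper we show that their theorem does not hold as stated, and that their procedure is unsound for every semantics whose world views are S5 models. The top-down idea can nevertheless be carried out, and for a larger class of splittings. The top has to pass *constraints* to the bottom before the bottom is solved. For finite ground programs we obtain the following results.

- (i) Top-down splitting with constraints is exact under G91, G11 and K15. The top may also use the atoms of the bottom outside $\mathbf K$, and no safety condition is needed (Theorem 7.1).
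- (ii) For K15 and epistemic splittings, the information that we extract from the top is exactly what is needed to predict its behavior with all bottoms (Theorem 7.2).
- (iii) In the same setting, we characterize the tops for which bottom-up evaluation is correct with all bottoms. For every other top, the procedure of Costantini and Formisano misses a world view with some bottom (Corollary 7.1).
- (iv) For epistemically stratified programs under K15, world view existence with two layers has the complexity of plain ASP, while three layers simulate every ELP (Theorems 7.3 and 7.4). Iterated top-down splitting is doubly exponential in the size of the interfaces, and a reduction from formula satisfiability matches the leading term of its exponent (Theorems 7.5 and 7.6).

Sections 2 and 3 fix the notation for ASP and ELPs, and Section 4 reviews the existing notions of splitting. Section 5 contains the counterexample. Our construction is given in Section 6, the theorems are proved in Section 7, and Section 8 closes the paper.

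## 2 Answer Set Programming and Answer Set Semantics

All programs are finite and ground. A *literal* is an atom $a$ or its default negation $\mathit{not}\,a$. A set of literals is *consistent* if it does not contain both $a$ and $\mathit{not}\,a$ for any $a$. An *objective program* is a set of rules
$$a_1\mid\dots\mid a_g\leftarrow L_1,\dots,L_m,$$
where each $L_i$ is a literal, an expression $\mathit{not}\,\mathit{not}\,a$, or one of $\top,\bot$. A rule with $g=0$ is a *constraint*, and its head is written $\bot$. Negated constants are always evaluated.

An interpretation $I$ is a set of atoms. The program $\mathrm{GL}(P,I)$ results from $P$ by replacing each body element that begins with $\mathit{not}$ by its truth value in $I$. The *answer sets* of $P$ are the interpretations $I$ that are minimal models of $\mathrm{GL}(P,I)$ (Gelfond and Lifschitz 1991). They form the set $\mathit{AS}(P)$. Adding constraints to $P$ deletes the answer sets that violate them and has no other effect. Deciding whether $\mathit{AS}(P)\ne\emptyset$ is $\Sigma^p_2$-complete (Eiter and Gottlob 1995), and NP-complete without disjunction (Marek and Truszczyński 1991).

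Given a set of atoms $U$ and $I\subseteq U$, let $P/I$ be $P$ with every atom of $U$ replaced by its truth value in $I$.

**Theorem 2.1** (Lifschitz and Turner 1994; in this form, Cabalar et al. 2021, Th. 1 and Cor. 1). *Let $B$ and $T$ be objective programs such that all atoms of $B$ are in $U$ and no head atom of $T$ is in $U$. Then*
$$\mathit{AS}(B\cup T)=\{I\cup J : I\in \mathit{AS}(B),\ J\in \mathit{AS}(T/I)\}.$$

## 3 Epistemic Logic Programs

The body of an ELP rule consists of literals and of *subjective literals* $\mathbf K\ell$ and $\mathit{not}\,\mathbf K\ell$, where $\ell$ is a literal. Let $\mathit{Lit}(\Pi)$ be the set of all $\ell$ such that $\mathbf K\ell$ occurs in $\Pi$, negated or not. For a set $E$ of literals, an interpretation $I$ and a nonempty set $W$ of interpretations, put
$$\kappa_E(I)=\{\ell\in E: I\models\ell\},\qquad \kappa_E(W)=\bigcap_{I\in W}\kappa_E(I).$$
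Thus $\kappa_E(W)$ is the part of $E$ that is known in $W$.

Given a set $G$ of literals, the *reduct* $\Pi^G$ is the objective program obtained by the following replacements.

| | $\mathbf K\ell$, $\ell\in G$ | $\mathit{not}\,\mathbf K\ell$, $\ell\in G$ | $\mathbf K\ell$, $\ell\notin G$ | $\mathit{not}\,\mathbf K\ell$, $\ell\notin G$ |
|---|---|---|---|---|
| G91 | $\top$ | $\bot$ | $\bot$ | $\top$ |
| G11 | $\ell$ | $\bot$ | $\bot$ | $\top$ |
| K15 | $\ell$ | $\mathit{not}\,\ell$ | $\bot$ | $\top$ |

We write $\Pi^W$ for $\Pi^G$ with $G=\kappa_{\mathit{Lit}(\Pi)}(W)$.

**Definition 3.1 (World views).** Under each of G91, G11 and K15, a nonempty set $W$ of interpretations is a *world view* of $\Pi$ if $W=\mathit{AS}(\Pi^W)$. An *S16 world view* is a K15 world view $W$ for which $\kappa_{\mathit{Lit}(\Pi)}(W)$ is $\subseteq$-minimal among the K15 world views.

This formulation of S16 follows Cabalar et al. (2021). In general, a *semantics* is any assignment of world views to programs under which an objective program $P$ with answer sets has the single world view $\mathit{AS}(P)$. It is *supra-S5* if each of its world views $W$ is an S5 model of the program: every $I\in W$ satisfies every rule, when $\mathbf K\ell$ is read as "$\ell$ holds throughout $W$". Cabalar et al. report this property for all the semantics known to them.

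## 4 Epistemic Logic Programs: Splitting Properties

**Definition 4.1 (Splitting).** Let $U$ be a set of atoms. A partition $\Pi=B\cup T$ is a *splitting* with respect to $U$ if all atoms of the *bottom* $B$ are in $U$ and no head atom of the *top* $T$ is in $U$. It is an *epistemic splitting* if, moreover, atoms of $U$ occur in $T$ only inside subjective literals. In that case, an *interface* is any finite set $E$ of literals over $U$ that contains all the members of $\mathit{Lit}(T)$ over $U$.

For $X\subseteq E$, let $T[X]$ be $T$ with $\mathbf K\ell$ replaced by $\top$ for $\ell\in X$, and by $\bot$ for $\ell\in E\setminus X$. The other subjective literals are kept. We also put
$$W|_U=\{I\cap U: I\in W\},\qquad W_B\sqcup W_T=\{I\cup J: I\in W_B,\ J\in W_T\}.$$

**Definition 4.2 (Bottom-up evaluation).** Bottom-up evaluation is *correct* for an epistemic splitting $B\cup T$ if the world views of $B\cup T$ are exactly the sets $W_B\sqcup W_T$, where $W_B$ is a world view of $B$ and $W_T$ is a world view of $T[\kappa_E(W_B)]$.

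The Epistemic Splitting Property of Cabalar et al. requires this for all epistemic splittings.

**Definition 4.3 (Layering).** A *layering* of $\Pi$ is a partition $\Pi=P_1\cup\dots\cup P_n$, with pairwise disjoint sets of atoms $\mathit{At}_1,\dots,\mathit{At}_n$, such that $P_i$ uses only atoms of $\mathit{At}_1\cup\dots\cup\mathit{At}_{i-1}$ inside subjective literals and only atoms of $\mathit{At}_i$ outside them.

The programs that have a layering are the *epistemically stratified* programs of Cabalar et al. When layers are counted, note that a constraint made of subjective literals must also lie above the atoms it mentions.

The method of Costantini and Formisano (2024, Section 6) applies to an epistemic splitting and has three steps.

1. The top is solved alone, with its subjective literals over $U$ replaced by fresh atoms whose values are chosen freely. Each resulting world view $W_T$ comes with *requisites*, namely the values chosen. The requisites that stem from constraints form a set $\mathit{EC}$.
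2. The bottom is *tailored* by writing $\ell$ in place of $\mathbf K\ell$ whenever $\mathbf K\ell\in\mathit{EC}$.
3. A *candidate* is a set $W_B\sqcup W_T$, where $W_B$ meets the requisites and is a subset of a world view of the tailored bottom. If $\mathit{EC}=\emptyset$, the whole world view must be taken.

A semantics has their Top-down Epistemic Splitting Property (TDESP) if every candidate is a world view. Their main theorem (Theorem 7.1 of the arXiv version) states that under K15 the candidates are exactly the world views.

## 5 Observations

Consider the following program $\Pi_0=B_0\cup T_0$, split by $U=\{p,q,r,s\}$:
$$B_0:\quad p\mid q.\qquad r\leftarrow p.\qquad s\leftarrow\mathbf K r.\qquad\qquad T_0:\quad \bot\leftarrow \mathit{not}\,\mathbf K p.$$
It adds two rules to an example that Costantini and Formisano take from Shen and Eiter (2020), and it is epistemically stratified.

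**Proposition 5.1.** *Under K15, the only world view of $\Pi_0$ is not a candidate for this splitting, and the only nonempty candidate is not a world view. Moreover, no supra-S5 semantics has TDESP.*

*Proof.* If $p\notin G$, the K15 reduct $\Pi_0^G$ has no answer sets. If $p\in G$, all its answer sets contain $p$ and $r$. So a world view must know both atoms, and the only world view is $\{\{p,r,s\}\}$.

For the top $T_0$, Costantini and Formisano obtain $W_T=\{\emptyset\}$ with $\mathit{EC}=\{\mathbf Kp\}$ and no other requisite. Tailoring leaves $B_0$ unchanged. Every reduct of $B_0$ has the answer set $\{q\}$, so the only K15 world view of $B_0$ is $W_0=\{\{p,r\},\{q\}\}$. The only nonempty candidate is therefore $\{\{p,r\}\}$.

Now take any semantics with TDESP, and split $B_0$ by $\{p,q,r\}$. The top $s\leftarrow\mathbf Kr$ yields $W_T=\{\emptyset\}$ with the requisite $\mathit{not}\,\mathbf Kr$. The bottom is objective, and its world view $W_0$ meets this requisite. By TDESP, $W_0$ is a world view of $B_0$. By TDESP again, $\{\{p,r\}\}$ is a world view of $\Pi_0$. It satisfies $\mathbf Kr$ and not $s$, so it is not an S5 model. ∎

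We have computed $\mathit{EC}$ as its authors do in their examples. Read to the letter, their definition puts $\mathbf Kp$ in $\mathit{EC}$ only if it occurs unnegated in a constraint. Adding the vacuous constraint $\bot\leftarrow\mathbf Kp,\mathit{not}\,\mathbf Kp$ to $T_0$ makes the two readings agree and leaves the proof intact. Since $\Pi_0$ is stratified, the proposition also refutes their corollary on stratified programs.

The failure comes from the order of the operations. Discarding answer sets of the bottom increases what the bottom knows, and this may trigger further rules. The unwanted answer sets must therefore be excluded before the world views of the bottom are formed.

## 6 Our Proposal

We keep the plan of Costantini and Formisano: analyze the top alone, modify the bottom, and combine the results. Our modification consists in adding constraints.

### 6.1 Key Definitions for Arbitrary Splittings

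Fix one of G91, G11 and K15, and a splitting $B\cup T$ with respect to $U$. Let $D$ be the set of atoms of $U$ that occur in $T$. As in Watson (2000), the top is evaluated separately for each answer set of the bottom.

**Definition 6.1 (Top-down constraints).** A *guess* is a set $G\subseteq\mathit{Lit}(T)$. For $Z\subseteq D$, let $A_G(Z)=\mathit{AS}(T^G/Z)$. The set $C_G$ contains, for each $Z\subseteq D$ with $A_G(Z)=\emptyset$, the constraint whose body is
$$\{a: a\in Z\}\cup\{\mathit{not}\,a: a\in D\setminus Z\}.$$

**Definition 6.2 (Top-down solution).** For a set $W_B$ of subsets of $U$, let
$$W_B\bowtie G=\{I\cup J: I\in W_B,\ J\in A_G(I\cap D)\}.$$
A *top-down solution* is a pair $(G,W_B)$ such that $W_B$ is a world view of $B\cup C_G$ and $\kappa_{\mathit{Lit}(T)}(W_B\bowtie G)=G$.

Both $A_G$ and $C_G$ are computed from the top alone. The last condition depends on $W_B$ only through $W_B|_D$.

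For example, place the top $t\leftarrow q,\mathit{not}\,t$ over $B_0$. This splitting is not epistemic, and the top rejects an answer set of the bottom. The only guess is $\emptyset$, and $C_\emptyset=\{\bot\leftarrow q\}$. Under all three semantics, the only top-down solution is $(\emptyset,\{\{p,r,s\}\})$.

### 6.2 Epistemic Splittings: the Profile of a Top

For K15 and an epistemic splitting with interface $E$, the construction can be expressed through the world views of the top.

**Definition 6.3 (Profile).** An *entry* of $T$ is a triple $(\Phi,W_T,V)$ in which $\Phi\subseteq E$ is consistent, $W_T$ is a K15 world view of $T[\Phi]$, and
$$V=\{X\subseteq\Phi: \mathit{AS}(T[X]^{W_T})=\emptyset\}.$$
We call $V$ the *veto set* of the entry. The *profile* of $T$ is the set of its entries.

The first two components correspond to the requisites and the world view of the top in Section 4. The veto set is new. It records which weakenings of $\Phi$ leave the top without answer sets, when the knowledge of the top about its own atoms is held fixed. Note that $\Phi\notin V$.

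**Definition 6.4 (Compatibility).** For a family $V$ of proper subsets of $\Phi$, the set $C(\Phi,V)$ contains, for each $X\in V$, the constraint whose body is
$$\{\mathbf K\ell:\ell\in X\}\cup\{\mathit{not}\,\mathbf K\ell:\ell\in\Phi\setminus X\}.$$
A set $W_B$ is *compatible* with $(\Phi,V)$, for the bottom $B$, if it is a K15 world view of $B\cup C(\Phi,V)$ and $\kappa_E(W_B)=\Phi$.

When all of $\Phi$ is known, the K15 reduct of $C(\Phi,V)$ rejects exactly the interpretations $I$ with $\kappa_\Phi(I)\in V$. Hence a nonempty $W_B$ with $\kappa_E(W_B)=\Phi$ is compatible with $(\Phi,V)$ if and only if
$$W_B=\{I\in\mathit{AS}(B^{W_B}):\kappa_\Phi(I)\notin V\}.\tag{1}$$

The top $T_0$ has a single entry, with $\Phi=\{p\}$, $W_T=\{\emptyset\}$ and $V=\{\emptyset\}$. Compare it with the top
$$b\leftarrow\mathit{not}\,\mathbf Kp.\qquad\bot\leftarrow\mathbf Kb.$$
Its only entry has the same $\Phi$ and $W_T$, but $V=\emptyset$. Over the bottom $p\mid q$, the first top gives the world view $\{\{p\}\}$ and the second gives none. The second top demands $\mathbf Kp$ without deleting any answer set, like the world view constraints of Kahl and Leclerc (2018).

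## 7 Main Result

**Theorem 7.1 (Top-down splitting).** *Let $\Pi=B\cup T$ be a splitting of a finite ground ELP with respect to $U$.*

*(a) Under each of G91, G11 and K15, the map $(G,W_B)\mapsto W_B\bowtie G$ is a bijection from the top-down solutions onto the world views of $\Pi$.*

*(b) If the splitting is epistemic, the K15 world views of $\Pi$ are exactly the sets $W_B\sqcup W_T$, where $(\Phi,W_T,V)$ is an entry of $T$ and $W_B$ is compatible with $(\Phi,V)$. Each world view has exactly one such representation.*

*Proof.* Like Watson and Cabalar et al., we apply Theorem 2.1 to a reduct.

(a) Let $G$ be a guess and $B'$ an objective program over $U$. The constraints $C_G$ delete exactly the answer sets $I$ of $B'$ with $A_G(I\cap D)=\emptyset$. By Theorem 2.1,
$$\mathit{AS}(B'\cup T^G)=\mathit{AS}(B'\cup C_G)\bowtie G,\qquad \mathit{AS}(B'\cup T^G)|_U=\mathit{AS}(B'\cup C_G).\tag{2}$$

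Let $W$ be a world view of $\Pi$. Put $G=\kappa_{\mathit{Lit}(T)}(W)$ and $W_B=W|_U$. The atoms of $B$ are in $U$, so $B^W=B^{W_B}$ and $W=\mathit{AS}(B^{W_B}\cup T^G)$. By (2), $W_B=\mathit{AS}(B^{W_B}\cup C_G)$ and $W=W_B\bowtie G$. Thus $(G,W_B)$ is a top-down solution with image $W$.

Conversely, let $(G,W_B)$ be a top-down solution and $W=W_B\bowtie G$. By (2), $W=\mathit{AS}(B^{W_B}\cup T^G)$ and $W|_U=W_B$. So $W$ is nonempty and $B^W=B^{W_B}$. Also $T^W=T^G$, because $\kappa_{\mathit{Lit}(T)}(W)=G$. Hence $W=\mathit{AS}(\Pi^W)$. Both $G$ and $W_B$ have been recovered from $W$, so the map is injective.

(b) Let $W$ be any nonempty set of interpretations. Put $W_B=W|_U$, $W_T=\{I\setminus U:I\in W\}$ and $\Phi=\kappa_E(W)$, and define $V$ by the formula of Definition 6.3. For $\ell\in E$ and $I\subseteq U$, an occurrence of $\mathbf K\ell$ becomes $\top$ in $T^W/I$ if $\ell\in\Phi$ and $I\models\ell$, and becomes $\bot$ otherwise. An occurrence of $\mathit{not}\,\mathbf K\ell$ receives the opposite value. (This is the reading of K15 as a reflexive form of G91; see Fandinno et al. 2022.) The replacements for the other subjective literals depend only on $W_T$. Therefore $T^W/I=T[\kappa_\Phi(I)]^{W_T}$, and Theorem 2.1 gives
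$$\mathit{AS}(\Pi^W)=\{I\cup J: I\in\mathit{AS}(B^{W_B}),\ J\in\mathit{AS}(T[\kappa_\Phi(I)]^{W_T})\}.\tag{3}$$
The sets $I$ that contribute to (3) are those on the right-hand side of (1).

Suppose that $W$ is a world view. Projecting (3) onto $U$ gives (1). Every $I\in W_B$ has $\kappa_\Phi(I)=\Phi$, so (3) becomes $W=W_B\sqcup\mathit{AS}(T[\Phi]^{W_T})$. Removing the atoms of $U$ gives $W_T=\mathit{AS}(T[\Phi]^{W_T})$. The set $\Phi$ is consistent because $W\neq\emptyset$. So $(\Phi,W_T,V)$ is an entry, $W_B$ is compatible with $(\Phi,V)$, and $W=W_B\sqcup W_T$.

Conversely, start from an entry and a compatible $W_B$, and put $W=W_B\sqcup W_T$. The four objects defined above from $W$ are the given ones, which proves uniqueness. By (1), the sets $I$ that contribute to (3) are the members of $W_B$. Each is paired with all the members of $\mathit{AS}(T[\Phi]^{W_T})=W_T$. Hence $\mathit{AS}(\Pi^W)=W$. ∎

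For G91 and an epistemic splitting, $T^G$ contains no atom of $U$, so $C_G$ rejects everything or nothing. Part (a) then reduces to the theorem of Cabalar et al.

From now on, world views and reducts are those of K15 unless S16 is named, and all splittings are epistemic.

### 7.1 The Whole Profile Is Needed

Fix an infinite set $U$ of atoms and a finite set $E$ of literals over $U$. In this subsection, a bottom is any program over $U$, and a top is any program in which atoms of $U$ occur only within expressions $\mathbf K\ell$ with $\ell\in E$. We compare tops by combining them with all bottoms, in the spirit of the equivalence notions of Faber et al. (2019).

**Theorem 7.2.** *For tops $T$ and $T'$, the following are equivalent under K15:*

*(a) $T$ and $T'$ have the same profile;*

*(b) $B\cup T$ and $B\cup T'$ have the same world views for every bottom $B$;*

*(c) they have the same world views for every objective bottom $B$.*

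*Proof.* Theorem 7.1(b) shows that (a) implies (b), and (b) implies (c). It remains to recover the profile from objective bottoms.

Let $D_E$ be the set of atoms of $E$, and take a fresh atom $m_Z\in U$ for each $Z\subseteq D_E$. For a nonempty family $\mathcal Y$ of subsets of $D_E$, let $B(\mathcal Y)$ consist of the disjunctive fact with head atoms $m_Z$ ($Z\in\mathcal Y$) and of the rules $a\leftarrow m_Z$ ($a\in Z\in\mathcal Y$). Its answer sets are the sets $Z\cup\{m_Z\}$ with $Z\in\mathcal Y$.

For a consistent $\Phi\subseteq E$, let $\mathcal Y_\Phi$ be the family of all $Z\subseteq D_E$ that satisfy $\Phi$, and let $M_\Phi=\mathit{AS}(B(\mathcal Y_\Phi))$. Every literal of $E\setminus\Phi$ fails in some member of $\mathcal Y_\Phi$, so $\kappa_E(M_\Phi)=\Phi$. Let $W_T$ be a nonempty set of interpretations disjoint from $U$. By Theorem 7.1(b) and (1), $M_\Phi\sqcup W_T$ is a world view of $B(\mathcal Y_\Phi)\cup T$ if and only if $T$ has an entry $(\Phi,W_T,V)$.

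Given such an entry and $X\subsetneq\Phi$, choose $Z_X\subseteq D_E$ with $\kappa_\Phi(Z_X)=X$. This is possible because the literals of $\Phi$ have distinct atoms. Put $B_{\Phi,X}=B(\mathcal Y_\Phi\cup\{Z_X\})$. By (1), $M_\Phi\sqcup W_T$ is a world view of $B_{\Phi,X}\cup T$ if and only if $X\in V$. So $V$ is determined as well. ∎

**Proposition 7.1.** *Let $E$ consist of $k$ atoms. For every family $V$ of proper subsets of $E$, some top has $(E,\{\emptyset\},V)$ as its only entry.*

*Proof.* Take an atom $b\notin U$ and
$$T_V=C(E,V)\cup\{b\leftarrow\mathit{not}\,\mathbf K\ell:\ell\in E\}\cup\{\bot\leftarrow\mathbf Kb\}.$$
For $\Phi\ne E$, the program $T_V[\Phi]$ contains the fact $b$. A world view would know $b$, and its reduct would then have no answer set. The program $T_V[E]$ has the single world view $\{\emptyset\}$. The reduct with respect to $\{\emptyset\}$ disables the last constraint, so $T_V[X]^{\{\emptyset\}}$ lacks answer sets exactly when $X\in V$. ∎

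There are thus $2^{2^k-1}$ pairwise inequivalent tops that have the same single world view under the same assumptions. Any description that distinguishes them needs $2^k-1$ bits in the worst case. A set of interface literals, such as $\mathit{EC}$, provides $O(k)$ bits.

**Corollary 7.1.** *For a top $T$, the following are equivalent under K15:*

*(a) all veto sets of $T$ are empty;*

*(b) bottom-up evaluation is correct for $B\cup T$, for every bottom $B$;*

*(c) for every bottom $B$ and every world view $W$ of $B\cup T$, the set $W|_U$ is contained in a world view of a program obtained from $B$ by writing $\ell$ in place of $\mathbf K\ell$ for zero or more $\ell\in E$.*

*Proof.* Since $C(\Phi,\emptyset)=\emptyset$, Theorem 7.1(b) shows that (a) implies (b). Clearly (b) implies (c).

Suppose that $(\Phi,W_T,V)$ is an entry and $X\in V$. In the notation of Theorem 7.2, let $m=m_{Z_X}$, take a fresh atom $s\in U$, and put
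$$B=B_{\Phi,X}\cup\{s\leftarrow\mathbf K\,\mathit{not}\,m\},\qquad W_B=\{I\cup\{s\}:I\in M_\Phi\}.$$
Then $\mathit{AS}(B^{W_B})=W_B\cup\{Z_X\cup\{m\}\}$. So (1) holds, and $W_B\sqcup W_T$ is a world view of $B\cup T$. The replacements in (c) do not change $B$. Every reduct of $B$ has the answer set $Z_X\cup\{m\}$, so no world view of $B$ knows $\mathit{not}\,m$, and none has a member containing $s$. Thus (c) fails. ∎

Condition (c) must hold if the method of Section 4 is to find all world views, however $\mathit{EC}$ is chosen. So that method can be complete for all bottoms only when bottom-up evaluation is already correct.

### 7.2 Epistemically Stratified Programs

Selecting a subset of the answer sets of the bottom is legitimate when there are just two layers. Let $\Pi=P_1\cup P_2$ be a layering and $E=\mathit{Lit}(\Pi)$. Call a nonempty set $M\subseteq\mathit{AS}(P_1)$ *acceptable* if $P_2[\kappa_E(M)]$ has an answer set. Call it *locally maximal* if it is acceptable and no set $M\cup\{I\}$ with $I\in\mathit{AS}(P_1)\setminus M$ is acceptable.

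**Theorem 7.3 (Two layers).** *The K15 world views of a two-layer program are the sets $M\sqcup\mathit{AS}(P_2[\kappa_E(M)])$ with $M$ locally maximal. Its S16 world views are those for which $M$ is $\subseteq$-maximal among the acceptable sets. Under both semantics, world view existence for two-layer programs is $\Sigma_2^p$-complete, and NP-complete without disjunction.*

*Proof.* The programs $P_1$ and $P_2[X]$ are objective. For $\Phi=\kappa_E(M)$, an entry with first component $\Phi$ exists exactly when $M$ is acceptable, and its second component is $\mathit{AS}(P_2[\Phi])$. We have $\kappa_\Phi(I)=\kappa_E(M\cup\{I\})$. So (1) says that an answer set $I$ of $P_1$ belongs to $M$ if and only if $M\cup\{I\}$ is acceptable. The first claim follows from Theorem 7.1(b).

A locally maximal $M$ contains every answer set of $P_1$ that satisfies $\kappa_E(M)$. Hence, for locally maximal $M$ and $M'$, we have $M\subsetneq M'$ if and only if $\kappa_E(M')\subsetneq\kappa_E(M)$. Every acceptable set lies in a maximal one, which is locally maximal. This gives the second claim, and shows that a world view exists exactly when an acceptable set exists.

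Every acceptable $M$ has an acceptable subset of size at most $|E|+1$: keep one member, and one counterexample to each literal of $E\setminus\kappa_E(M)$. We guess such a subset and an answer set of the corresponding $P_2[\Phi]$. Checking an answer set is in coNP, and is polynomial without disjunction. Hardness is inherited from ASP. ∎

For example, let $P_1$ be $\{x\mid y\mid z,\ b\leftarrow x,\ c\leftarrow x,\ b\leftarrow y,\ c\leftarrow z\}$. Let $P_2$ consist of $\bot\leftarrow\mathbf Kb,\mathit{not}\,\mathbf Kc$ and $\bot\leftarrow\mathbf Kc,\mathit{not}\,\mathbf Kb$. This stratified program has two K15 world views, $\{\{x,b,c\}\}$ and $\mathit{AS}(P_1)$. Only the second is an S16 world view.

**Theorem 7.4 (Three layers).** *From every ELP $\Pi$ one can compute in polynomial time a three-layer program $\Pi^*$ of linear size, such that projection onto the atoms of $\Pi$ is a bijection from the K15 world views of $\Pi^*$ onto those of $\Pi$.*

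*Proof.* Let $L=\mathit{Lit}(\Pi)$. Take fresh atoms $b$ and $g_\ell,h_\ell,x_\ell$ for $\ell\in L$. The layer $P_1$ contains $\Pi$ with each $\mathbf K\ell$ replaced by $x_\ell$. The remaining rules are the following, for all $\ell\in L$:
$$\begin{array}{ll}
P_1:& g_\ell\leftarrow\mathit{not}\,h_\ell.\qquad h_\ell\leftarrow\mathit{not}\,g_\ell.\qquad x_\ell\leftarrow g_\ell,\ell.\\
P_2:& \bot\leftarrow\mathit{not}\,\mathbf Kg_\ell,\mathit{not}\,\mathbf Kh_\ell.\qquad b\leftarrow\mathbf Kg_\ell,\mathit{not}\,\mathbf K\ell.\qquad b\leftarrow\mathbf Kh_\ell,\mathbf K\ell.\\
P_3:& \bot\leftarrow\mathbf Kb.
\end{array}$$
For $G\subseteq L$, let $\Gamma_G=\{g_\ell:\ell\in G\}\cup\{h_\ell:\ell\in L\setminus G\}$. Let $M_G$ be the set of answer sets of $P_1$ that contain $\Gamma_G$. These sets partition $\mathit{AS}(P_1)$.

We first check that projection is a bijection from $M_G$ onto $\mathit{AS}(\Pi^G)$. By Theorem 2.1, we may evaluate the atoms $g_\ell,h_\ell$ according to $\Gamma_G$. This leaves a program $Q$ in which $x_\ell$ is defined by $x_\ell\leftarrow\ell$ if $\ell\in G$, and has no applicable rule otherwise. Each answer set of $Q$ therefore has the form $I^+=I\cup\{x_\ell:\ell\in\kappa_G(I)\}$, with $I$ a set of atoms of $\Pi$. In $\mathrm{GL}(Q,I^+)$, the literal $\mathit{not}\,x_\ell$ has the value that the replacement of $\mathit{not}\,\mathbf K\ell$ has in $\mathrm{GL}(\Pi^G,I)$. So the two positive programs differ only in that the first uses each $x_\ell$ as a name for a body element of the second. Their minimal models correspond by adding the names of the true elements. Hence $I^+\in\mathit{AS}(Q)$ if and only if $I\in\mathit{AS}(\Pi^G)$.

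Now consider the top $T=P_2\cup P_3$, with interface $E=L\cup\{g_\ell,h_\ell:\ell\in L\}$. As in Proposition 7.1, $T[\Phi]$ has a world view exactly when no rule of $P_2[\Phi]$ has a true body, and this world view is $\{\emptyset\}$. That happens exactly when $\Phi=G\cup\Gamma_G$ for some $G\subseteq L$. The veto set is then $\{X\subseteq\Phi:\Gamma_G\not\subseteq X\}$, so (1) reads $W_B=M_G$. By Theorem 7.1(b), the world views of $\Pi^*$ are the nonempty sets $M_G$ with $\kappa_L(M_G)=G$. Their projections are the nonempty sets $\mathit{AS}(\Pi^G)$ with $\kappa_L(\mathit{AS}(\Pi^G))=G$, that is, the world views of $\Pi$. Each projection determines $G$. ∎

World view existence with three layers is thus as hard as the unrestricted problem, which is $\Sigma^p_3$-complete (Shen and Eiter 2016; see also Hecher et al. 2020).

### 7.3 The Cost of Top-down Splitting

The constraints $C(\Phi,V)$ contain only subjective literals. Adding them preserves the epistemic splitting sets of the bottom, so Theorem 7.1(b) can be iterated.

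Fix a layering $P_1,\dots,P_n$. For $0\le i\le n$, let $E_i$ be the set of literals over $\mathit{At}_1\cup\dots\cup\mathit{At}_i$ that belong to $\mathit{Lit}(P_{i+1}\cup\dots\cup P_n)$. Thus $E_0=E_n=\emptyset$. The *width* of the layering is $\max_i|E_i|$. The members of $E_i$ over $\mathit{At}_i$ form the set $H_i=E_i\setminus E_{i-1}$. For $X\subseteq E_{i-1}$, define
$$Y_i(X,J)=(X\cap E_i)\cup\kappa_{H_i}(J),\qquad R_i(X)=\{Y_i(X,J):J\in\mathit{AS}(P_i[X])\}.$$
We call $R_1,\dots,R_n$ the *tables* of the layering.

**Theorem 7.5.** *Let $\Pi$ be given with a layering of $n$ layers and width at most $k$, where $k\geq1$. Its tables can be computed with at most $n4^k$ tests for the existence of an answer set, each on one simplified layer with at most $k$ extra constraints. From the tables, the number of K15 world views of $\Pi$ can be computed in time $2^{2^{k-1}+O(k)}|\Pi|^{O(1)}$.*

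*Proof.* To decide whether $Y\in R_i(X)$, check that $Y\setminus H_i=X\cap E_i$, and test $P_i[X]$ with constraints that force $\kappa_{H_i}(J)=Y\cap H_i$. This gives the first claim.

A *state* at level $i$ is a pair $(\Phi,V)$, where $\Phi\subseteq E_i$ and $V$ is a family of proper subsets of $\Phi$. Let $c_i(\Phi,V)$ be the number of world views $W$ of $P_1\cup\dots\cup P_i\cup C(\Phi,V)$ with $\kappa_{E_i}(W)=\Phi$. We want $c_n(\emptyset,\emptyset)$, and we know that $c_0(\emptyset,\emptyset)=1$.

For a state $(\Phi,V)$ at level $i\geq1$, put $R^*(X)=\{Y\in R_i(X):Y\cap\Phi\notin V\}$. Its *successors* are the states $(\Phi',V')$ at level $i-1$ such that
$$R^*(\Phi')\neq\emptyset,\qquad\bigcap R^*(\Phi')=\Phi,\qquad V'=\{X\subseteq\Phi':R^*(X)=\emptyset\}.$$
We claim that $c_i(\Phi,V)$ is the sum of $c_{i-1}(\Phi',V')$ over these successors.

Apply Theorem 7.1(b) to the top $T=P_i\cup C(\Phi,V)$, with interface $E_{i-1}$. An entry $(\Phi',W_T,V'')$ gives $c_{i-1}(\Phi',V'')$ world views. They satisfy $\kappa_{E_i}(W)=\Phi$ exactly when
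$$\bigcap_{J\in W_T}Y_i(\Phi',J)=\Phi.\tag{4}$$
Any nonempty $W_T$ that satisfies (4) knows all of $\Phi\cap H_i$. For such a set and for $X\subseteq\Phi'$, the definition of $C(\Phi,V)$ gives
$$\mathit{AS}(T[X]^{W_T})=\{J\in\mathit{AS}(P_i[X]):Y_i(X,J)\cap\Phi\notin V\}.\tag{5}$$
So, in an entry satisfying (4), $W_T$ is the right-hand side of (5) for $X=\Phi'$, and $(\Phi',V'')$ is a successor. Conversely, let $(\Phi',V')$ be a successor with $\Phi'$ consistent, and define $W_T$ as that right-hand side. Then $W_T$ is nonempty and satisfies (4), and (5) shows that $(\Phi',W_T,V')$ is an entry. Successors with $\Phi'$ inconsistent contribute $0$. This proves the claim.

It remains to count the paths from the state at level $n$ to the state at level $0$. We generate the reachable states level by level and merge duplicates. At each level, at most $2^k2^{2^{k-1}}$ states have $|\Phi|<k$. A state at level $i$ with $|\Phi|=k$ has $\Phi=E_i$, and each state at level $i+1$ has at most one such successor. By induction, each level has at most $1+n2^k2^{2^{k-1}}$ reachable states. The successors of a state are found in time $2^{O(k)}$, and the path counts have $O(kn)$ bits. ∎

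The next theorem shows what a faster algorithm would imply.

**Theorem 7.6.** *Consider K15 world view existence for a program $\Pi$ given with a layering of width $k$ and with its tables.*

*(a) The problem is NP-hard even when $2^k\le|\Pi|$.*

*(b) Suppose that it can be solved in time $2^{(1-\varepsilon)2^{k-1}}|\Pi|^{O(1)}$ for some $0<\varepsilon<1$. Then satisfiability of formulas over $\wedge,\vee,\neg$ with $N$ variables and length $L$ can be decided in time $2^{(1-\varepsilon/4)N}L^{O(1)}$.*

*Proof.* We pass through a one-player game. It has a set $Q$ of *cells*, one of which is called $\mathit{fail}$, and $m$ *steps*. For each step $t$ and bit $\beta$, there are a partial map $f_t^\beta$ from $Q$ to $Q$ and a set $\mathit{new}_t^\beta\subseteq Q$. A play $\beta_1\dots\beta_m$ determines the sets of cells that hold a token:
$$O_0=\emptyset,\qquad O_t=f_t^{\beta_t}(O_{t-1})\cup\mathit{new}_t^{\beta_t}.$$
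The play *wins* if $\mathit{fail}\notin O_m$. A cell is *sensitive* at step $t$ if $f_t^0$ and $f_t^1$ differ on it, which includes the case where only one is defined.

*Step 1: from games to programs.* Suppose that $|Q|\le2^{k-1}-2$, and that at most $2^{k-2}-1$ cells are sensitive at each step. We build a program of width $k$ and size $m2^{O(k)}$ that has a world view if and only if some play wins.

The program has $m+3$ layers, and each $E_i$ is a set of atoms of layer $i$. Any tables on such sets can be realized. For each $X\subseteq E_{i-1}$, put in $P_i$ a rule with body
$$\{\mathbf Ke:e\in X\}\cup\{\mathit{not}\,\mathbf Ke:e\in E_{i-1}\setminus X\},$$
whose head is the disjunction of fresh atoms $y_{i,Y}$ for $Y\in R_i(X)$. This rule is a constraint if $R_i(X)=\emptyset$. Add the rules $e\leftarrow y_{i,Y}$ for $e\in Y$.

Given a set $G$ of literals, write $\Phi_i=G\cap E_i$. By repeated use of Theorem 2.1, the answer sets of $\Pi^G$ correspond to the *runs*, that is, the sequences $Y_1,\dots,Y_{m+3}$ with
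$$Y_1\in R_1(\emptyset),\qquad Y_{i+1}\in R_{i+1}(Y_i\cap\Phi_i).$$
Call $G$ *confirmed* if runs exist and each $\Phi_i$ is the intersection of the sets $Y_i$ over all runs. A world view exists exactly when some $G$ is confirmed.

Let $E_{m+2}=\{b\}$. Identify each of $E_1,\dots,E_{m+1}$ with $\{c_0,c_1\}\cup\Omega$, where $|\Omega|=k-2$, and put $F_\beta=\Omega\cup\{c_\beta\}$. For $Z\subsetneq\Omega$, call $Z$ a *short code* and $Z\cup\{c_0,c_1\}$ a *long code*. There are $2^{k-2}-1$ codes of each kind. For $1\le t\le m+1$, choose an injection $\gamma_t$ from $Q$ into the codes, giving long codes to the cells sensitive at step $t$ when $t\le m$. The set $\gamma_t(q)\cap F_\beta$ determines $q$, and it also determines $\beta$ if $q$ is sensitive. It never contains $\Omega$. Hence the following tables are well defined, where $1\le t\le m$:
$$\begin{aligned}
R_1(\emptyset)&=\{F_0,F_1\},\\
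R_{t+1}(F_\beta)&=\{F_0,F_1\}\cup\{\gamma_{t+1}(q):q\in\mathit{new}_t^\beta\},\\
R_{t+1}(\gamma_t(q)\cap F_\beta)&=\{\gamma_{t+1}(f_t^\beta(q))\}\quad\text{if } f_t^\beta(q)\text{ is defined},\\
R_{m+2}(F_\beta)&=\{\emptyset\},\\
R_{m+2}(\gamma_{m+1}(\mathit{fail})\cap F_\beta)&=\{\{b\}\},\\
R_{m+3}(\emptyset)&=\{\emptyset\}.
\end{aligned}$$
All the other values are empty.

Suppose that $G$ is confirmed. Every run has $Y_i\supseteq\Phi_i$, and therefore $Y_{i+1}\in R_{i+1}(\Phi_i)$. The last table forces $\Phi_{m+2}=\emptyset$. So some run has $Y_{m+2}=\emptyset$, which forces $\Phi_{m+1}\in\{F_0,F_1\}$. If $\Phi_{t+1}\in\{F_0,F_1\}$, then $R_{t+1}(\Phi_t)$ has a member containing $\Omega$, so $\Phi_t\in\{F_0,F_1\}$ too. Thus every confirmed $G$ has the form
$$\Phi_t=F_{\beta_t}\quad(1\le t\le m+1),\qquad\Phi_{m+2}=\emptyset.$$

Now take any $G$ of this form. The sequence $F_{\beta_1},\dots,F_{\beta_{m+1}},\emptyset,\emptyset$ is a run. No run has $Y_t=F_{1-\beta_t}$, because $F_0\cap F_1=\Omega$ and $R_{t+1}(\Omega)=\emptyset$. Any other run must therefore pass to the code of a new token, and then follow that token through the play $\beta_1\dots\beta_m$. The codes reached in this way at position $m+1$ are those of the cells in $O_m$. Among them, exactly the code of $\mathit{fail}$ can be continued to a run. If the play wins, there is just one run, and $G$ is confirmed. If it loses, some run has $Y_{m+1}\not\supseteq\Phi_{m+1}$, and $G$ is not confirmed.

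*Step 2: from formulas to games.* Let $\varphi$ be a formula in negation normal form, with at most $L$ occurrences of literals. Representing conjunction by series composition and disjunction by parallel composition gives an acyclic graph with a source, a sink, and edges labeled by literals. An assignment satisfies $\varphi$ exactly when some path from source to sink has only true labels.

Fix constants $d\le h$ with $\binom h{\lfloor h/2\rfloor}\ge2^d$. Suppose that $ds$ of the variables are divided into $s$ groups of size $d$, and that the other variables have been given values. Delete the edges that these values falsify, and erase the labels that they satisfy. Replace an edge labeled by a literal of group $j$ by parallel edges $\mathit{test}(j,\alpha)$, one for each assignment $\alpha$ to the group that satisfies the literal. In front of the source, put $s$ bundles in series. The $j$-th bundle has one edge $\mathit{write}(j,\alpha)$ for each assignment $\alpha$ to group $j$. The new graph has at most $2L+1$ nodes and $O(L)$ edges.

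Besides $\mathit{fail}$, the game has $h$ cells for each group and $\nu=2\lceil\log_2(2L+1)\rceil$ node cells. Give the assignments $\alpha$ to group $j$ distinct sets $\sigma_j(\alpha)$ of $\lfloor h/2\rfloor$ cells of that group. Give the nodes $u$ distinct sets $\sigma(u)$ of $\nu/2$ node cells. Tokens stay in place unless stated otherwise.

- The first step puts tokens on $\sigma(\text{source})$, whatever the bit.
- Then there is one step for each edge $(u,v)$, in a topological order of the nodes $u$. Bit $0$ does nothing. Bit $1$ *selects* the edge: it removes the tokens on $\sigma(u)$, moves those on the other node cells to $\mathit{fail}$, and creates tokens on $\sigma(v)$. For a label $\mathit{write}(j,\alpha)$, it also creates tokens on $\sigma_j(\alpha)$. For a label $\mathit{test}(j,\alpha)$, it also moves the tokens of group $j$ outside $\sigma_j(\alpha)$ to $\mathit{fail}$.
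- The last step moves the tokens on node cells outside $\sigma(\text{sink})$ to $\mathit{fail}$, whatever the bit.

Distinct sets of equal size are incomparable. So no token of a node cell reaches $\mathit{fail}$ exactly when the selected edges form a path from source to sink. Such a path first writes exactly one assignment $\alpha_j$ for each group. A later $\mathit{test}(j,\alpha)$ sends no token to $\mathit{fail}$ exactly when $\alpha=\alpha_j$. Hence some play wins if and only if the given values extend to a model of $\varphi$. The game has $hs+\nu+1$ cells, and at most $h+\nu$ are sensitive at any step.

*Step 3: the parameters.* For (a), take $d=1$, $h=2$, $s=N$, and the least $k$ with $2^{k-2}-1\ge|Q|$. Then $2^k=O(L)$, so the program and its tables are built in polynomial time. The program has at least $2^k$ rules.

For (b), fix $d$ and $h$ with $d\ge(1-\varepsilon/4)h$. This is possible since $\binom h{\lfloor h/2\rfloor}\ge2^h/(h+1)$. If $\nu>\varepsilon N/8$, or if $N$ is below a suitable constant, exhaustive search is polynomial in $L$. Otherwise choose $k$ so that $w=2^{k-1}$ satisfies $w\le N<2w$. Then $\nu\le\varepsilon w/4$. Put $s=\lfloor(w-3-\nu)/h\rfloor$. The game has at most $w-2$ cells, and $h+\nu\le w/2-1$, so Step 1 applies. Moreover,
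$$N\ge ds\ge(1-\varepsilon/2)w-O(1).$$
Run the assumed algorithm once for each assignment to the other $N-ds$ variables. The total time is at most
$$2^{N-ds}\,2^{(1-\varepsilon)w}L^{O(1)}\le2^{N-\varepsilon w/2}L^{O(1)}\le2^{(1-\varepsilon/4)N}L^{O(1)}.\qquad∎$$

The game is a form of the non-universality problem for nondeterministic automata, and the veto sets perform the subset construction. Reductions from SAT to that problem appear in Balun et al. (2023), and the grouping of variables follows Lokshtanov et al. (2011).

By part (b), the leading term $2^{k-1}$ of the exponent in Theorem 7.5 is optimal, provided that exhaustive search for arbitrary formulas cannot be improved by an exponential factor. This proviso follows from the corresponding one for CNF formulas of unbounded clause width. No hypothesis about fixed clause width is used; see Kundu et al. (2026, Section 8.3) for the distinction.

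Dynamic programming for ELPs was developed by Hecher et al. (2020), who also use a width parameter to bound the number of ASP calls. The tables of their solver-based algorithm store truth values for subjective literals, and have no counterpart of veto sets. By part (a), the work left after the solver calls in our setting cannot be done in time $2^{O(k)}|\Pi|^{O(1)}$ unless P = NP.

## 8 Conclusions

The top of a finite ground ELP can be analyzed before its bottom is known, as Costantini and Formisano intended. Under G91, G11 and K15 this works for every splitting, provided that the analysis is passed to the bottom in the form of constraints. For K15 and epistemic splittings, the profile contains exactly the information required. Its veto sets decide whether bottom-up evaluation is correct for all bottoms, and they account for the doubly exponential cost of our algorithm on stratified programs.

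For S16, our results cover world view existence, which coincides with that of K15, and they describe the world views of two-layer programs. In general, the S16 world views must still be selected from the K15 ones by a final comparison. We leave open whether S16 has a profile for which the analogue of Theorem 7.2 holds.
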